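\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, paralist}
\usepackage{bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem*{nsw}{Chart theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bbeta}{\bm{\beta}}

\begin{document}

\title{Deep ReLU network regression under smoothness along unknown vector fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimation rates under anisotropic smoothness are well understood if the smooth directions are coordinate axes, possibly after a change of variables. We determine the rate if the directions turn from point to point and no such coordinates exist. The regression function is assumed to be $\beta_i$-smooth along the flow of a vector field $V_i,$ for arbitrary $\beta_i>0$ and arbitrary smooth bracket generating fields on the torus. For design densities bounded from above and below, the minimax risk is given, up to constants, by an explicit integral involving the Lie brackets of the fields. It can be polynomially smaller than the classical harmonic mean rate and is attained without knowledge of the fields. For every design distribution, a sparse deep ReLU network that knows neither the fields, the smoothness nor the design attains the corresponding minimax risk up to logarithmic factors. We also give a polynomial time estimator with such a guarantee.
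\end{abstract}

\section{Introduction}

Consider the task of learning a function $f$ of $d$ variables from $n$ noisy evaluations. One explanation for the success of deep networks in this task is that $f$ is rough in a few directions only. If $f$ has smoothness $\beta_i$ in the $i$-th coordinate, the minimax rate for the squared prediction error is
\begin{align}
	n^{-2/(2+1/\beta_1+\ldots+1/\beta_d)},
	\label{eq.harmonic}
\end{align}
and very smooth coordinates hardly count. This rate depends only on $d$ and the harmonic mean of the $\beta_i.$ Deep ReLU networks attain it up to logarithmic factors \cite{SN21}.

There is little reason why the smooth directions should be the same at every input. The direction in which an image moves under a small rotation depends on the image \cite{Simard}. The direction in which a vehicle can drive depends on its heading. A natural model is therefore that $f$ is $\beta_i$-smooth along the trajectories of unknown vector fields $V_1,\ldots,V_q.$ What is the optimal rate in this model, and can a network attain it?

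The existing theory reaches position dependent directions through compositions $f=g\circ \gamma,$ where $g$ is anisotropic with respect to the axes. But a frame can be turned into coordinate axes only if its fields commute, and this is exceptional. For an example, let $x_1$ be a heading and $(x_2,x_3)$ a position. Turning, moving forward and moving sideways are described by the orthonormal frame
\begin{align}
	V_1=\partial_1,\quad V_2=\cos(2\pi x_1)\partial_2+\sin(2\pi x_1)\partial_3,\quad V_3=-\sin(2\pi x_1)\partial_2+\cos(2\pi x_1)\partial_3.
	\label{eq.frame}
\end{align}
Take $\beta_1=\beta_2=b$ and $\beta_3\leq b/2.$ The rate \eqref{eq.harmonic} becomes arbitrarily slow as $\beta_3\downarrow 0.$ We will see that the minimax rate is $n^{-2b/(2b+4)}$ for all such $\beta_3,$ and that no choice of coordinates makes \eqref{eq.harmonic} better than $n^{-2b/(2b+5)}.$

In this article we answer both questions for all smooth bracket generating systems. Give $V_i$ the weight $1/\beta_i$ and let weights add under Lie brackets. For design densities bounded from above and below, the minimax risk has the exact order
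\begin{align}
	\phi_n=\int \min_{Z_1,\ldots,Z_d}\Big(n\,\big|\det\big(Z_1(x),\ldots,Z_d(x)\big)\big|\Big)^{-\frac{2}{2+w(Z_1)+\ldots+w(Z_d)}}\,dx,
	\label{eq.phi}
\end{align}
where the $Z_j$ run through the fields and their iterated brackets up to a fixed length, and $w$ denotes the weight. No constant rank condition is needed, and not knowing the fields costs only a constant factor. For networks we prove a statement that holds for each design distribution separately. A sparse ReLU network whose size is selected on held-out data is within logarithmic factors of the best estimator that is told the fields, the smoothness and the design. The design may have atoms, live on a manifold or be fractal.

The proof has two main steps. The first shows that smoothness along the single fields forces $f$ to be close to a polynomial in suitable local coordinates. Nothing is assumed about mixed derivatives, and because the fields do not commute, one cannot smooth in one direction after the other. We use an algebraic argument instead. The coordinates change with the location and the accuracy, and they can be very ill-conditioned. The second step is therefore a network construction that never inverts them. It tests whether a point lies above the graph of $f$ and finds the function value by bisection.

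For the classical theory around \eqref{eq.harmonic}, see \cite{BBM,KLP}. Suzuki and Nitanda \cite{SN21} treat anisotropic Besov functions composed with affine maps or with each other, and Yang and Fan \cite{YF26} obtain such results for fully connected networks. Different smoothness along and across an unknown manifold is studied in \cite{BRR} and is again defined through charts. Networks adapt to designs on manifolds \cite{SH19} and on sets of small Minkowski dimension \cite{NI20,NL26}. These bounds are stated in terms of a dimension and are not optimal for each individual design. From \cite{SH19} we take the technique of approximating in local coordinates and paying separately for the unknown geometry, which is cheap because it is smooth. Closest to \eqref{eq.phi} are the rates on metric spaces carrying a heat kernel \cite{CKP,CGKPP}. There the geometry is known to the estimator and the volume of balls grows with one fixed exponent. To our knowledge, neither the rate for a general system nor adaptation to unknown non-commuting fields has been established before.

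That brackets inherit smoothness goes back to H\"ormander \cite{Hor}, who treats indices up to one. We use lifting to a free nilpotent group, as in \cite{RS}, and the description of balls by Nagel, Stein and Wainger \cite{NSW}. Function spaces adapted to vector fields with integer degrees are developed in \cite{Street23}. Since we need real weights and assume only pure differences, we prove the required polynomial approximation directly.

Section \ref{sec.ReLU} introduces the network classes. Section \ref{sec.approx} defines the function class and ends with the approximation theorem. The risk bounds are in Section \ref{sec.stat} and the longer proofs in Section \ref{sec.proofs}.

{\it Notation:} We write $|x|$ for the Euclidean norm, $|B|$ for the Lebesgue measure of a set and $\U$ for the open unit ball of $\R^d.$ The torus $\T^d$ is identified with $[0,1)^d,$ and functions on it with periodic functions on $\R^d.$ The constants $c,C$ and those hidden in $\lesssim,$ $\asymp$ and $O(\cdot)$ may depend on $d,$ the fields, the smoothness indices and the radius $K$ below. They do not depend on $n,f,x$ or $\eps.$

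\section{Sparse ReLU networks}
\label{sec.ReLU}

Let $\sigma(x)=\max(x,0)$ act componentwise. A network with $L$ hidden layers is a function
\begin{align*}
	x\mapsto W_L\,\sigma\big(W_{L-1}\cdots \sigma(W_0x-v_1)\cdots-v_L\big).
\end{align*}
All entries of the matrices $W_j$ and the vectors $v_j$ are required to lie in $[-1,1].$ The {\it size} of a network is the number of non-zero entries. We denote by $\mF(L,s)$ the real-valued networks on $[0,1]^d$ with $L$ hidden layers and size at most $s,$ with the output clipped to $[-1,1].$

We use the usual rules for combining networks, see \cite{SH20}. Networks can be composed and run in parallel, and a value can be carried through a layer via $x=\sigma(x)-\sigma(-x).$ Maximum, minimum and clipping have bounded size. Multiplication by $2^j$ takes depth and size $O(j).$ On a fixed cube, a polynomial with bounded degree and bounded coefficients can be approximated up to error $\tau\leq 1/2$ with depth and size $O(\log(1/\tau))$ \cite{Yar,SH20}.

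The next lemma says that a network can also handle an existential quantifier. There is no exceptional set of inputs and no condition on the coefficients.

\begin{lem}
\label{lem.indicator}
Let $S$ be the set of all $z\in\R^{d+1}$ for which there is a $u\in\R^d$ such that $(z,u)$ satisfies a given list of at most $D$ polynomial inequalities of degree at most $D.$ For any $0<\theta\leq 1/2,$ there is a network $\chi$ with values in $[0,1]$ and with depth and size at most $C(d,D)\log(1/\theta),$ such that for all $z\in[-1,1]^{d+1},$
\begin{align*}
	z\in S\ \Rightarrow\ \chi(z)=1,\qquad\qquad \chi(z)>0\ \Rightarrow\ |z-z'|\leq\theta\ \text{ for some } z'\in S.
\end{align*}
\end{lem}

\section{ReLU network approximation of a function that is smooth along vector fields}
\label{sec.approx}

We first define the function class and the associated balls. We then describe a function on a single ball and combine these descriptions in Theorem \ref{thm.approx}.

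{\bf Smoothness along vector fields:} Let $\bV=(V_1,\ldots,V_q)$ be $C^\infty$ vector fields on $\T^d$ and write $e^{tV}x$ for the flow of a field $V.$ The $V_i$ are the brackets of length one. If $Z$ and $Z'$ are brackets, so is $[Z,Z']=ZZ'-Z'Z,$ and the lengths add. Throughout, $\bV$ is {\it bracket generating}, that is, for some $m_0$ the brackets of length at most $m_0$ span $\R^d$ at every point. Every frame has this property with $m_0=1.$

Let $\bbeta=(\beta_1,\ldots,\beta_q)$ be positive numbers with minimum $\beta^-$ and maximum $\beta^+,$ and let $r$ be the smallest integer larger than $\beta^+.$ Set
\begin{align*}
	\Delta^r_{tV}f(x)=\sum_{j=0}^r(-1)^{r-j}\binom rj f\big(e^{jtV}x\big).
\end{align*}

\begin{defi}
For $K>0,$ the class $\mH=\mH(\bV,\bbeta,K)$ consists of all $f:\T^d\rightarrow[-1,1]$ such that $|\Delta^r_{tV_i}f(x)|\leq K|t|^{\beta_i}$ for all $x\in\T^d,$ $t\in\R$ and $i=1,\ldots,q.$
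\end{defi}

For $V_i=\partial_i$ this is the usual anisotropic H\"older--Zygmund ball. We also need a relaxed class. For $a\geq 2$ and $\zeta\geq0,$ let $\mG(\bV,a,\zeta)$ be the set of all $f:\T^d\rightarrow[-1,1]$ with
\begin{align*}
	|f(x)-f(y)|\leq a|x-y|^{1/a},\qquad |\Delta^r_{tV_i}f(x)|\leq K|t|^{\beta_i}+\zeta,\qquad\text{for all } x,y,i \text{ and } |t|\leq 1.
\end{align*}
The Chow--Rashevskii theorem has the following standard quantitative form, see \cite{NSW} or Chapter 2 in \cite{Mont}.
\begin{align}
	\parbox{0.85\textwidth}{Two points with $|x-y|\leq1$ can be joined by at most $C$ pieces of trajectories of the fields $\pm V_i,$ with total duration at most $C|x-y|^{1/m_0}.$}
	\label{eq.chow}
\end{align}
Marchaud's inequality, applied on a trajectory, gives $|f(e^{tV_i}x)-f(x)|\lesssim|t|^{(\beta^-\wedge1)/2}$ for $f\in\mH.$ Together with \eqref{eq.chow}, this shows that $\mH\subseteq\mG(\bV,a,0)$ for all large $a.$ We fix such an integer $a,$ with $a\geq\beta^+$ and $a>m_0/\beta^-.$

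{\bf Balls and local coordinates:} Let $\mB$ be the finite list of all bracket expressions of length at most $m_1=\lceil m_0\beta^+/\beta^-\rceil.$ Define $w(V_i)=1/\beta_i,$ $w([Z,Z'])=w(Z)+w(Z')$ and
\begin{align*}
	\Lambda(x,\eps)=\max_{Z_1,\ldots,Z_d\in\mB}\big|\det\big(Z_1(x),\ldots,Z_d(x)\big)\big|\,\eps^{w(Z_1)+\ldots+w(Z_d)}.
\end{align*}
Let $\varrho(x,y)$ be the infimum of all $\eps$ for which some absolutely continuous path $\gamma$ on $[0,1]$ joins $x$ to $y$ and satisfies $\gamma'=\sum_{Z\in\mB}c_Z(t)\eps^{w(Z)}Z(\gamma)$ with $|c_Z|\leq1.$ Then $\varrho$ is symmetric, and concatenating paths gives $\varrho(x,z)\leq 2^{\beta^+}(\varrho(x,y)\vee\varrho(y,z)).$ The ball $B(x,\eps)=\{y:\varrho(x,y)<\eps\}$ has Euclidean diameter $O(\eps^{1/\beta^+})$ for $\eps\leq1.$ Small balls can thus be viewed as subsets of either $\R^d$ or $\T^d.$

For $Z,Z'\in\mB,$ the field $[Z,Z']$ is a combination, with smooth coefficients, of elements of $\mB$ with weight at most $w(Z)+w(Z').$ Indeed, either it belongs to $\mB,$ or its weight exceeds $m_0/\beta^-$ and it can be expanded in the brackets of length at most $m_0.$ Together with the spanning property, this is the hypothesis of \cite{NSW} for the degrees $\beta^+w(Z)\geq1.$ We use their result in the following form, see also \cite{Street11} and Section 7.1 in \cite{StSt}.

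\begin{nsw}
There are $c,\eps_0>0$ and $M\geq1$ such that $|B(x,\eps)|\asymp\Lambda(x,\eps)$ for all $x$ and $\eps\leq\eps_0.$ Moreover, for each such pair one can choose $Z_1,\ldots,Z_d\in\mB$ for which
\begin{align*}
	\Phi_{x,\eps}(u)=\exp\Big(c\sum_{j=1}^d u_j(M\eps)^{w(Z_j)}Z_j\Big)x,\qquad u\in\U,
\end{align*}
is a diffeomorphism onto an open set and
\begin{align*}
	B(x,\eps)\subseteq\Phi_{x,\eps}(\tfrac12\U)\subseteq\Phi_{x,\eps}(\U)\subseteq B(x,M\eps).
\end{align*}
For every $j,$ the pullbacks under $\Phi_{x,\eps}$ of the fields $\eps^{w(Z)}Z,$ $Z\in\mB,$ are bounded in $C^j(\U),$ uniformly in $x$ and $\eps.$
\end{nsw}

We will decrease $\eps_0$ finitely many times without further mention. For fixed $M',$ we have $\Lambda(x,M'\eps)\asymp\Lambda(x,\eps).$ Comparing volumes therefore gives the {\it doubling property}: a ball of radius $M'\eps$ in $\T^d$ contains a bounded number of points with mutual distance $\varrho\geq\eps.$ For small $\eps,$ it also gives
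\begin{align}
	\Lambda(y,\eps)\asymp\Lambda(x,\eps)\qquad\text{if } \varrho(x,y)\leq M'\eps.
	\label{eq.slow}
\end{align}

{\bf Approximation on one ball:} The following lemma is the analytic core of the article.

\begin{lem}
\label{lem.poly}
There is a constant $A$ such that for all $x,$ all $\eps\leq\eps_0$ and all $f\in\mG(\bV,a,\eps^{a^2}),$ there is a polynomial $P$ of degree at most $A$ with $|f\circ\Phi_{x,\eps}-P|\leq A\eps$ on $\U.$
\end{lem}

The chart can be replaced by a polynomial as well. On one ball, a bounded number of parameters then describes both the function and the unknown geometry.

\begin{lem}
\label{lem.finite}
After enlarging $A,$ the following holds. For $f\in\mH,$ $x\in[-1,2]^d$ and $\eps\leq\eps_0,$ there are polynomial maps $\Gamma:\R^d\rightarrow\R^d$ and $P:\R^d\rightarrow\R,$ with degrees and coefficients bounded by $A,$ such that
\begin{compactitem}
\item[(i)] for every $y\in B(x,\eps),$ there is a $u\in\frac12\U$ with $|\Gamma(u)-y|\leq\eps^a;$
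\item[(ii)] if $u\in\U$ and $|\Gamma(u)-y|\leq5\eps^a,$ then $y\in B(x,A\eps)$ and $|f(y)-P(u)|\leq A\eps.$
\end{compactitem}
\end{lem}

\begin{proof}
The derivatives of order $j\geq1$ of $\Phi=\Phi_{x,\eps}$ are $O(\eps^{j/\beta^+}).$ For small $\eps,$ its Taylor polynomial $\Gamma$ of degree $\lceil a\beta^+\rceil$ is hence within $\eps^a$ of $\Phi$ on $\U.$ This gives (i). Take $P$ from Lemma \ref{lem.poly}. Both polynomials are bounded on $\U,$ and so their coefficients are bounded. In (ii) we have $|y-\Phi(u)|\leq6\eps^a.$ Thus $|f(y)-f(\Phi(u))|\leq6a\eps.$ By \eqref{eq.chow} and $a>m_0/\beta^-,$ also $\varrho(y,\Phi(u))<\eps.$ Since $\Phi(u)\in B(x,M\eps),$ the claim follows.
\end{proof}

{\bf Main approximation result:} The radii in the next theorem may differ from ball to ball. At each point, the network has the accuracy of the smallest ball containing it.

\begin{thm}
\label{thm.approx}
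Let $B(x_1,\eps_1),\ldots,B(x_N,\eps_N)$ cover $\T^d,$ with $0<\eta\leq\eps_j\leq\eps_0.$ For every $f\in\mH,$ there is a network $\widetilde f\in\mF(L,s)$ with $L\leq C\log^2(1/\eta)$ and $s\leq CN\log^2(1/\eta),$ such that
\begin{align*}
	|\widetilde f(x)-f(x)|\leq C\min\{\eps_j:x\in B(x_j,\eps_j)\},\qquad\text{for all } x\in[0,1]^d.
\end{align*}
\end{thm}

Take all radii equal to $\eps$ and let the centers form a maximal $\eps$-separated set. By \eqref{eq.slow}, we then have $N\lesssim\int\Lambda(x,\eps)^{-1}dx.$ For the frame \eqref{eq.frame} with $\beta_1=\beta_2=b\geq2\beta_3,$ the relation $[V_1,V_2]=2\pi V_3$ gives $\Lambda(x,\eps)\asymp\eps^{4/b}.$ Uniform error $\eps$ is thus achieved with size $O(\eps^{-4/b}\log^2(1/\eps)).$

\begin{rem}
\label{rem.coordinates}
In this example, a change of coordinates cannot produce the exponent $4/b.$ Suppose that in some smooth local coordinates, $\mH$ is a bounded subset of an anisotropic H\"older space with indices $\gamma_1,\gamma_2,\gamma_3.$ Two commuting fields cannot span the planes $\operatorname{span}(V_1,V_2)$ on an open set. At some point $x,$ two of the coordinate directions are therefore transversal to this plane. By the proof of Lemma \ref{lem.assouad} below, $\mH$ contains a function that equals $c\eps$ at $x$ and vanishes outside $B(x,M\eps).$ This ball has diameter $O(\eps^{1/b})$ and stays within $O(\eps^{2/b})$ of the plane through $x.$ All three indices are hence at most $b,$ and two of them are at most $b/2.$ This gives $\sum_i1/\gamma_i\geq5/b.$
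\end{rem}

\section{Statistical risk bounds}
\label{sec.stat}

We observe $n\geq4$ independent pairs $(X_i,Y_i)$ with $Y_i=f_0(X_i)+\xi_i.$ The $X_i$ have distribution $\mu$ on $\T^d$ and the $\xi_i$ are standard normal and independent of the $X_i.$ The prediction risk and the minimax risk are
\begin{align*}
	R(\widehat f,f_0)=E\int(\widehat f-f_0)^2d\mu,\qquad R_n^*(\mH,\mu)=\inf_{\widehat f}\sup_{f_0\in\mH}R(\widehat f,f_0).
\end{align*}
The estimators in the infimum may depend on $\bV,\bbeta,K$ and $\mu.$

\begin{thm}
\label{thm.minimax}
Let $\phi_n$ be as in \eqref{eq.phi}, with the integral over $\T^d$ and the minimum over $Z_1,\ldots,Z_d\in\mB.$ If $\mu$ has a density bounded from above and below by positive constants, then
\begin{align*}
	R_n^*(\mH,\mu)\asymp\phi_n,
\end{align*}
with constants that also depend on these bounds. The upper bound is attained by an estimator that depends on $\bbeta$ and $K,$ but not on $\bV$ or $\mu.$
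\end{thm}

For any frame, $\phi_n$ is at most of the order \eqref{eq.harmonic}, and the two orders agree if the fields commute. The classical case is thus the hardest one among frames. For the example \eqref{eq.frame}, we obtain $\phi_n\asymp n^{-2b/(2b+4)}.$

A null set on which the fields degenerate can determine the rate. Take $d=2,$ $V_1=\partial_1,$ $V_2=\sin^k(2\pi x_1)\partial_2$ and $\beta_1=\beta_2=b.$ Near $x_1=0,$ we have $\Lambda(x,\eps)\asymp\eps^{2/b}(|x_1|+\eps^{1/b})^k.$ The integrand in \eqref{eq.phi} is there of the order $(n|x_1|^k)^{-b/(b+1)}\wedge n^{-2b/(2b+2+k)},$ and similarly near $x_1=1/2.$ Therefore,
\begin{align*}
	\phi_n\asymp\begin{cases}
	n^{-b/(b+1)}, & k<1+1/b,\\
	n^{-b/(b+1)}\log n, & k=1+1/b,\\
	n^{-(2b+1)/(2b+2+k)}, & k>1+1/b.
	\end{cases}
\end{align*}

We now turn to networks. For every $(L,s)\in\{1,\ldots,n\}^2,$ compute a least squares estimator over $\mF(L,s)$ from the first half of the sample. Let $\widehat f_n$ be the one with the smallest squared error on the second half. This estimator uses no information about the model.

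\begin{thm}
\label{thm.net}
For every bracket generating $\bV$ and all $\bbeta,K,$ there is a constant $C$ such that for all $n$ and all probability measures $\mu,$
\begin{align*}
	\sup_{f_0\in\mH}R(\widehat f_n,f_0)\leq C\,R_n^*(\mH,\mu)\log^6n.
\end{align*}
\end{thm}

Since $\mu$ is arbitrary, this includes data confined to a subdomain or a submanifold, in any position relative to the fields. No efficient algorithm is known for least squares over $\mF(L,s).$ The statistical problem itself has no computational barrier.

\begin{thm}
\label{thm.polytime}
For every positive integer $D,$ there is an estimator $\widehat f_{n,D}$ that depends only on $D$ and the data, and can be evaluated with $n^{C(d,D)}$ arithmetic operations, comparisons and exponentials. If $D\geq A\vee a,$ then for all $n$ and $\mu,$
\begin{align*}
	\sup_{f_0\in\mH}R(\widehat f_{n,D},f_0)\leq C_D\,R_n^*(\mH,\mu)\log^2n,
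\end{align*}
where $C_D$ depends only on $D,\bV,\bbeta$ and $K.$
\end{thm}

All three theorems rest on one covering number. Call a ball $B(x,\eps)$ {\it light} if
\begin{align*}
	n\eps^2\mu\big(B(x,A\eps)\big)\leq1.
\end{align*}
On a light ball, the squared bias of a local polynomial is at most of the order $1/n.$ For large $n,$ let $N_n$ be the smallest number of light balls with radii in $[n^{-1/2}/2,\eps_0]$ that cover $\T^d.$

\begin{lem}
\label{lem.cover}
For all large $n$ and all $\mu,$ we have $N_n/n\lesssim R_n^*(\mH,\mu)\log n.$ Under the assumption of Theorem \ref{thm.minimax}, $N_n/n\lesssim\phi_n\lesssim R_n^*(\mH,\mu).$
\end{lem}

Comparing the constant functions $0$ and $n^{-1/2}$ shows that $R_n^*(\mH,\mu)\gtrsim1/n.$ It is hence enough to prove the theorems for large $n.$ We use Lemmas 4 and 5 in \cite{SH20}. If $\mF$ consists of functions bounded by two and can be covered by $\mN$ sup-norm balls of radius $1/n,$ then a least squares estimator over $\mF,$ based on half of the sample, satisfies
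\begin{align}
	R(\widehat f,f_0)\lesssim\inf_{f\in\mF}\int(f-f_0)^2d\mu+\frac{1+\log\mN}{n}.
	\label{eq.oracle}
\end{align}
For $\mF=\mF(L,s)$ with $L,s\leq n,$ one can take $\log\mN\lesssim sL\log n.$

\begin{proof}[Proof of Theorem \ref{thm.net}]
Apply Theorem \ref{thm.approx} to a cover by $N_n$ light balls. This gives a network with $L\lesssim\log^2n,$ $s\lesssim N_n\log^2n$ and
\begin{align*}
	\int(\widetilde f-f_0)^2d\mu\lesssim\sum_j\eps_j^2\mu\big(B(x_j,\eps_j)\big)\leq\frac{N_n}n.
\end{align*}
If $s\leq n,$ use \eqref{eq.oracle} for $\mF(L,s)$ and then, conditionally on the first half, for the $n^2$ candidates. We obtain $R(\widehat f_n,f_0)\lesssim N_n\log^5(n)/n.$ If $s>n,$ this bound is trivial. Lemma \ref{lem.cover} completes the proof.
\end{proof}

\begin{rem}
Some smoothness of unknown fields is necessary. For $\alpha\geq1$ and small $h\in C^{\alpha+1}(\T^d),$ the coordinates $(x_1,\ldots,x_{d-1},x_d+h(x))$ define a $C^\alpha$ frame along which $\sin(2\pi(x_d+h(x)))$ is infinitely smooth. Learning this function amounts to learning $h,$ however large the $\beta_i$ are. We do not determine the rate for fields of finite smoothness. We also have not optimized the logarithmic factors or the exponent of the running time, which is large.
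\end{rem}

\section{Proofs}
\label{sec.proofs}

\begin{proof}[Proof of Lemma \ref{lem.indicator}]
Constants in this proof depend only on $d$ and $D.$ Let $S'$ be the set of points within distance $\theta/2$ of some point of $S.$ Apply the Tarski--Seidenberg theorem, treating $\theta$ and all coefficients as free variables. It shows that membership in $S'$ is determined by the signs of $k\leq C$ polynomials $p_1,\ldots,p_k$ of degree at most $C.$ We discard those that vanish identically and normalize the others so that the largest coefficient has absolute value one. If none is left, or if $S$ is empty, a constant network works.

The product $p=p_1\cdots p_k$ has degree at most some $D'\leq C.$ By compactness, it has a coefficient of absolute value at least $c.$ For $z\in[-1,1]^{d+1},$ the polynomial $h\mapsto p(z+\theta h)$ therefore has a coefficient of absolute value at least $c\theta^{D'}.$ Fix a finite set $H\subset\{|h|\leq1/2\}$ on which no non-zero polynomial of degree at most $D'$ vanishes identically. By equivalence of norms, $|p(z+\theta h)|\geq c\theta^{D'}$ for some $h\in H.$ All factors of $p$ are bounded at this point. There is thus a power of two $\tau\asymp\theta^{D'},$ $\tau\leq1/2,$ such that
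\begin{align}
	\max_{h\in H}\min_i|p_i(z+\theta h)|\geq3\tau,\qquad\text{for all } z\in[-1,1]^{d+1}.
	\label{eq.shift}
\end{align}

Let $\widetilde p_{i,h}$ be a network approximating $p_i(\cdot+\theta h)$ up to error $\tau$ on the cube. Let $\Sigma\subseteq\{-1,1\}^k$ be the set of strict sign patterns that occur on $S'.$ Writing $[\cdot]_0^1$ for clipping to $[0,1],$ define
\begin{align*}
	\chi(z)=\max_{h\in H}\,\max_{\omega\in\Sigma}\,\min_i\big[\omega_i\widetilde p_{i,h}(z)/\tau-1\big]_0^1.
\end{align*}
This network has depth and size $O(\log(1/\theta)).$ If $\chi(z)>0,$ then for some $h$ and $\omega,$ all $\omega_ip_i(z+\theta h)$ are positive. Hence $z+\theta h\in S'$ and $z$ is within $\theta$ of a point of $S.$ If $z\in S,$ then $z+\theta h\in S'$ for all $h\in H.$ The maximizer in \eqref{eq.shift}, together with its sign pattern, gives $\chi(z)=1.$
\end{proof}

To prove Lemma \ref{lem.poly}, fix an integer $m\geq m_1\vee a\beta^+.$ Let $\fg$ be the free nilpotent Lie algebra of step $m$ with generators $e_1,\ldots,e_q.$ Extend these to a basis $(e_j)_j$ consisting of brackets, with lengths $\ell_j$ and weights $w_j,$ and use it to identify $\fg$ with a Euclidean space. The Baker--Campbell--Hausdorff product $u*v$ is a polynomial group law of degree at most $m.$ The inverse of $u$ is $-u,$ and Lebesgue measure is left and right invariant. The left invariant fields are $L_jF(u)=\frac{d}{dt}F(u*te_j)|_{t=0}.$

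The next lemma recovers all derivatives of high order from the pure powers $L_1^r,\ldots,L_q^r.$ The argument with locally nilpotent elements is known in representation theory from the work of Kac and Fernando \cite{Fer}. The corresponding statement about functions annihilated by these powers is due to Antonelli and Le Donne \cite{ALD}.

\begin{lem}
\label{lem.algebra}
There is an integer $k\geq1$ such that every partial derivative $\partial^\alpha$ on $\fg$ of order $|\alpha|=k$ can be written as $\sum_{i=1}^qT_{\alpha,i}L_i^r,$ where the $T_{\alpha,i}$ are differential operators with polynomial coefficients.
\end{lem}

\begin{proof}
Let $U$ be the enveloping algebra of $\fg,$ graded by the length of words in $e_1,\ldots,e_q.$ The left ideal $J=\sum_{i\leq q}Ue_i^r$ is graded, and so is the module $E=U/J.$ We show that $E$ has finite dimension.

Let $\mathfrak n$ be the set of all $y\in\fg$ such that every element of $E$ is annihilated by some power of $y.$ For $i\leq q$ and $z\in U,$
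\begin{align*}
	e_i^lz=\sum_{j=0}^l\binom lj(\operatorname{ad}e_i)^j(z)\,e_i^{l-j}.
\end{align*}
The derivation $\operatorname{ad}e_i$ is nilpotent on $\fg,$ so that $(\operatorname{ad}e_i)^j(z)=0$ for large $j.$ Hence $e_i^lz\in J$ for large $l,$ that is, $e_i\in\mathfrak n.$ If $y,y'\in\mathfrak n,$ then $e^{ty}$ is a well-defined invertible linear map on $E,$ and $e^{t\operatorname{ad}y}y'$ acts as $e^{ty}y'e^{-ty}.$ Thus $e^{t\operatorname{ad}y}y'\in\mathfrak n$ for all $t.$ Differentiating at $t=0$ gives $[y,y']\in\operatorname{span}\mathfrak n.$ The span of $\mathfrak n$ is therefore a subalgebra containing the generators, and $\mathfrak n$ contains a basis $y_1,\ldots,y_l$ of $\fg.$ By the Poincar\'e--Birkhoff--Witt theorem, $E=\R[y_1]\cdots\R[y_l](1+J).$ Each $\R[y_j]$ maps a finite-dimensional subspace of $E$ into a finite-dimensional subspace. This proves $\dim E<\infty.$ Since $E$ is graded, there is a $k$ such that all words of length at least $k$ belong to $J.$

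Now give $u_j$ the degree $-\ell_j$ and $\partial_j$ the degree $\ell_j.$ The field $L_j$ is homogeneous of degree $\ell_j$ and equals $\partial_j$ plus a polynomial combination of the $\partial_{j'}$ with $\ell_{j'}>\ell_j.$ Inverting this triangular system expresses $\partial_j$ as a polynomial combination of the $L_{j'},$ with all terms of degree $\ell_j.$ Multiply $k$ such expressions, move the coefficients to the left and expand the brackets. This writes $\partial^\alpha$ as a sum of terms of degree at least $k,$ each a monomial times a word in $L_1,\ldots,L_q.$ Monomials have non-positive degree. All these words thus have length at least $k$ and belong to $J.$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.poly}]
Let $u\mapsto Z_u$ be the linear map that sends each bracket of the $e_i$ of length at most $m$ to the same bracket of the $V_i.$ The dilations $D_\delta u=(\delta^{w_j}u_j)_j$ are automorphisms of $(\fg,*).$ Set
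\begin{align*}
	F_{x,\delta}(u)=f\big(\exp(Z_{D_\delta u})x\big).
\end{align*}
Throughout the proof, $\eps^{a^2}\leq\delta\leq\eps$ and $u,v$ range over fixed bounded sets. We proceed in four steps.

{\it (I) Differences on the group.} The Campbell--Hausdorff formula for flows (see the appendix of \cite{NSW}) states that
\begin{align*}
	\exp(Z_v)\big(\exp(Z_u)x\big)=\exp(Z_{u*v})x+O\big((|u|+|v|)^{m+1}\big).
\end{align*}
We have $|D_\delta u|\lesssim\delta^{1/\beta^+}$ and $m\geq a\beta^+.$ Since $f$ is $1/a$-H\"older, it follows that
\begin{align}
	F_{x,\delta}(u*v)=F_{y,\delta}(v)+O(\delta),\qquad\text{with } y=\exp(Z_{D_\delta u})x.
	\label{eq.transfer}
\end{align}
Take $v=jte_i$ with $i\leq q$ and $|t|\leq r,$ and use the bound on the differences of $f$ with step $t\delta^{1/\beta_i}.$ For $F=F_{x,\delta},$ this yields
\begin{align}
	\sum_{j=0}^r(-1)^j\binom rjF(u*jte_i)=O(\delta+\eps^{a^2})=O(\delta).
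	\label{eq.groupdiff}
\end{align}

{\it (II) Test functions with vanishing moments.} Let $k$ be as in Lemma \ref{lem.algebra}. We claim that there is an $l$ such that
\begin{align}
	\Big|\int F_{x,\delta}\,\psi\Big|\lesssim\delta\|\psi\|_{C^l}
	\label{eq.moments}
\end{align}
for all smooth $\psi$ that are supported in a fixed cube and orthogonal to the polynomials of degree less than $k.$

For $i\leq q,$ consider the Steklov mean
\begin{align*}
	\overline F(u)=\sum_{j=1}^r(-1)^{j+1}\binom rj\int_{[0,1]^r}F\big(u*j(t_1+\ldots+t_r)e_i\big)\,dt.
\end{align*}
By \eqref{eq.groupdiff}, $F-\overline F=O(\delta).$ Applying $L_i^r$ to the $j$-th integral gives $j^{-r}$ times an $r$-th difference of $F$ with step $j.$ Hence also $L_i^r\overline F=O(\delta).$ By right invariance of Lebesgue measure, the transpose of $L_i$ is $-L_i.$ For any smooth $g$ supported in the cube, we obtain
\begin{align*}
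	\int F\,L_i^rg=\int(F-\overline F)L_i^rg+(-1)^r\int(L_i^r\overline F)\,g=O(\delta\|g\|_{C^r}).
\end{align*}
Transposing the identity in Lemma \ref{lem.algebra} gives $\partial^\alpha=\pm\sum_iL_i^rT_{\alpha,i}^\top.$ Consequently, $\int F\partial^\alpha g=O(\delta\|g\|_{C^l})$ for $|\alpha|=k$ and a suitable $l.$

It remains to write $\psi=\sum_{|\alpha|=k}\partial^\alpha g_\alpha$ with $g_\alpha$ supported in the cube and $\|g_\alpha\|_{C^l}\lesssim\|\psi\|_{C^l}.$ Fix a univariate test function $\vartheta$ with integral one, supported in the side of the cube. Every test function on this interval is uniquely of the form $\sum_{j<k}c_j\vartheta^{(j)}+g^{(k)}$ with a test function $g,$ and $c_j$ is a linear combination of its moments of order at most $j.$ Apply this decomposition to $\psi$ in each variable. The coefficient of $\prod_i\vartheta^{(j_i)}(u_i)$ vanishes if $\sum_ij_i<k.$ All other terms are derivatives of order at least $k$ and satisfy the required bound. This proves \eqref{eq.moments}.

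{\it (III) Smoothing.} Fix a test function $\kappa$ on $\fg$ with integral one and vanishing moments of order $1,\ldots,k-1.$ Put $S_\delta f(x)=\int F_{x,\delta}\,\kappa.$ Since $F_{x,\delta/2}=F_{x,\delta}\circ D_{1/2},$
\begin{align*}
	S_\delta f(x)-S_{\delta/2}f(x)=\int F_{x,\delta}\,\big(\kappa-\det(D_2)\,\kappa\circ D_2\big).
\end{align*}
As $D_2$ is diagonal, \eqref{eq.moments} applies and the right hand side is $O(\delta).$ Sum over $\delta=\eps,\eps/2,\ldots$ until the first scale $\delta_*<\eps^{a^2}$ is reached. At this scale, H\"older continuity and $a\geq\beta^+$ give $|S_{\delta_*}f-f|\lesssim\delta_*^{1/(a\beta^+)}\leq\eps.$ Altogether, $\|S_\eps f-f\|_\infty\lesssim\eps.$

{\it (IV) Taylor expansion.} Let $F=F_{x,\eps}$ and $y=\exp(Z_{D_\eps v})x.$ By (III) and \eqref{eq.transfer},
\begin{align*}
	F(v)=f(y)=S_\eps f(y)+O(\eps)=G(v)+O(\eps),
\end{align*}
where
\begin{align*}
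	G(v)=\int F(v*u)\kappa(u)\,du=\int F(u)\kappa\big((-v)*u\big)\,du.
\end{align*}
If $F$ is replaced by a polynomial of degree less than $k,$ these integrals become a polynomial in $v$ of degree less than $mk.$ For $|\alpha|=mk,$ the function $u\mapsto\partial_v^\alpha\kappa((-v)*u)$ is therefore orthogonal to the polynomials of degree less than $k.$ By \eqref{eq.moments}, $\partial^\alpha G=O(\eps).$ Taylor's theorem now shows that on any fixed ball, $F$ is within $O(\eps)$ of a polynomial of degree less than $mk.$

Finally, $m\geq m_1$ implies that $f\circ\Phi_{x,\eps}=F\circ T$ for a linear map $T:\R^d\rightarrow\fg.$ This map is determined by the choice of $Z_1,\ldots,Z_d\in\mB$ and thus belongs to a finite set. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.approx}]
Replace each ball by its at most $2^d$ lifts to $\R^d$ that meet $[0,1]^d.$ For the $j$-th ball, take $\Gamma_j,P_j$ from Lemma \ref{lem.finite} and set
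\begin{align*}
	S_j=\big\{(y,t):\ |\Gamma_j(u)-y|\leq\eps_j^a\ \text{ and }\ t\geq P_j(u)+A\eps_j\ \text{ for some } u\in\U\big\}.
\end{align*}
Every $(y,t)\in S_j$ satisfies $t\geq f(y).$ Conversely, $(y,t)\in S_j$ if $y\in B(x_j,\eps_j)$ and $t\geq f(y)+2A\eps_j.$

Let $\chi_j$ be the network from Lemma \ref{lem.indicator} for $S_j$ and $\theta=\eta^a,$ and put $\chi=1\wedge\sum_j\chi_j.$ Fix $x\in[0,1]^d$ and write $e(x)=(2A+a+1)\min\{\eps_j:x\in B(x_j,\eps_j)\}.$ If $\chi(x,t)>0,$ then $(x,t)$ is within $\eta^a$ of a point on or above the graph of $f,$ and so $t\geq f(x)-(a+1)\eta.$ For $|t|\leq1,$ we conclude that
\begin{align*}
	\chi(x,t)=1\ \text{ if } t>f(x)+e(x),\qquad\chi(x,t)=0\ \text{ if } t<f(x)-e(x).
\end{align*}

Define $t_0=0$ and $t_l=t_{l-1}+2^{-l}(1-2\chi(x,t_{l-1})).$ Then $|t_l|<1,$ and we claim that $|t_l-f(x)|\leq e(x)+2^{-l}.$ This holds for $l=0.$ If $|t_{l-1}-f(x)|>e(x),$ the $l$-th step has length $2^{-l}$ and is directed towards $f(x).$ Otherwise, it has length at most $2^{-l}.$ In both cases the claim carries over.

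Take $\widetilde f(x)=t_l$ with $l=\lceil\log_2(1/\eta)\rceil.$ One step runs the networks $\chi_j$ in parallel and carries $x$ and the current value of $t$ along. It has depth $O(\log(1/\eta))$ and size $O(N\log(1/\eta)).$ Composing the steps gives the result.
\end{proof}

\begin{lem}
\label{lem.assouad}
If the balls $B(x_j,M\eps_j),$ $j=1,\ldots,J,$ are disjoint and the chart theorem applies at the radii $\eps_j,$ then
\begin{align*}
	R_n^*(\mH,\mu)\gtrsim\sum_{j=1}^J\Big(\eps_j^2\mu\big(B(x_j,\eps_j)\big)\wedge\frac1n\Big).
\end{align*}
\end{lem}

\begin{proof}
Fix a smooth $\psi:\U\rightarrow[0,1]$ with compact support that equals one on $\frac12\U.$ Let $\psi_j=\psi\circ\Phi_{x_j,\eps_j}^{-1},$ extended by zero. It equals one on $B(x_j,\eps_j)$ and vanishes outside $B(x_j,M\eps_j).$ The bound on the pullbacks gives $|V_i^r\psi_j|\lesssim\eps_j^{-r/\beta_i}.$ Since $r>\beta_i,$
\begin{align*}
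	\big|\Delta^r_{tV_i}(\eps_j\psi_j)\big|\lesssim\eps_j\big(1\wedge|t|^r\eps_j^{-r/\beta_i}\big)\leq|t|^{\beta_i}.
\end{align*}
A difference involves $r+1$ points and thus at most $r+1$ of the $\psi_j.$ For small $c,$ the functions $\sum_j\omega_jb_j\psi_j$ with $\omega\in\{0,1\}^J$ and $0\leq b_j\leq c\eps_j$ therefore belong to $\mH.$ Choose $b_j$ maximal subject to $b_j^2\int\psi_j^2d\mu\leq1/n.$ If two vectors $\omega$ differ in one entry, the Kullback--Leibler divergence between the corresponding laws of the sample is at most $1/2.$ The $\psi_j$ have disjoint supports, and Assouad's lemma yields $R_n^*(\mH,\mu)\gtrsim\sum_jb_j^2\int\psi_j^2d\mu.$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.cover}]
We may assume that the chart theorem applies up to radius $A\eps_0.$

{\it Arbitrary designs.} Consider the radii $2^{-l}\eps_0,$ from $l=0$ to the first $l$ with $2^{-l}\eps_0\leq n^{-1/2}.$ At each of these $O(\log n)$ levels, take the balls centered at a maximal separated set for that radius. They cover $\T^d.$ Call a ball heavy if it is not light, and let $h_l$ be the number of heavy balls at level $l.$ At the last level, all balls are light.

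Select the light balls of level zero and all light balls that meet a heavy ball of the previous level. Considering the first level at which a given point lies in a light ball shows that the selected balls cover $\T^d.$ By the doubling property, $N_n\lesssim1+\sum_lh_l.$

Fix a level $l$ with radius $\eps.$ Again by doubling, at least $ch_l$ of its heavy balls have centers $x_j$ for which the $B(x_j,MA\eps)$ are disjoint. Lemma \ref{lem.assouad} with $\eps_j=A\eps$ gives $h_l/n\lesssim R_n^*(\mH,\mu).$ Since also $1/n\lesssim R_n^*(\mH,\mu),$ the first claim follows.

{\it Bounded densities.} Let $\eps(x)$ solve $n\eps^2\Lambda(x,\eps)=1.$ The integrand in \eqref{eq.phi} is $\eps(x)^2.$ For $\eps\leq1,$ we have $\eps^{dm_0/\beta^-}\lesssim\Lambda(x,\eps)\lesssim\eps^{d/\beta^+}.$ Thus $\eps(x)\rightarrow0$ uniformly in $x,$ and
\begin{align}
	n\eps(x)^2\gtrsim n^{d/(2\beta^++d)}.
	\label{eq.poly_many}
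\end{align}
If $\varrho(x,y)\leq M'\eps(x)$ for a fixed $M',$ then \eqref{eq.slow} gives $n\eps(x)^2\Lambda(y,\eps(x))\asymp1.$ Because $\Lambda(y,\cdot)$ is increasing, this implies $\eps(y)\asymp\eps(x).$

Choose a maximal family of disjoint balls $B(x_j,M\eps_j),$ $j=1,\ldots,J,$ with $\eps_j=\eps(x_j).$ For any $y,$ the ball $B(y,M\eps(y))$ meets one of them, so that $\varrho(x_j,y)\lesssim\eps_j\vee\eps(y).$ By the previous paragraph, $\eps(y)\asymp\eps_j.$ The balls $B(x_j,M'\eps_j)$ therefore cover $\T^d$ for some constant $M'.$ The integrals of $\eps(\cdot)^2$ over $B(x_j,M\eps_j)$ and over $B(x_j,M'\eps_j)$ are both of the order $\eps_j^2\Lambda(x_j,\eps_j)=1/n.$ Hence $\phi_n\asymp J/n,$ and Lemma \ref{lem.assouad} gives $R_n^*(\mH,\mu)\gtrsim J/n.$

For a small constant $c,$ cover each $B(x_j,M'\eps_j)$ by a bounded number of balls $B(z,c\eps_j)$ centered in it. They are light, since $n(c\eps_j)^2\mu(B(z,A\eps_j))\leq Cc^2$ with $C$ independent of $c.$ By \eqref{eq.poly_many}, their radii are admissible for large $n.$ This shows $N_n\lesssim J.$
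\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.minimax}]
The lower bound is part of Lemma \ref{lem.cover}. For the upper bound, we use a result from \cite{MVZ}. If $E[Y^2|X]\leq2$ and $E_0$ is a linear space of functions of dimension at most $D,$ then for any design, least squares over $E_0$ followed by clipping to $[-\sqrt2,\sqrt2]$ has risk at most $\inf_{g\in E_0}\int(g-f_0)^2d\mu+CD/n,$ with $C$ universal.

Let $\nu=1/(4\beta^++2d).$ Consider all systems $\bV'$ of $q$ fields whose components are real trigonometric polynomials with frequencies at most $n^\nu$ in each variable and coefficients in $e^{-n^\nu}\Z\cap[-n,n].$ For each such $\bV'$ and all integers $2\leq a',D\leq n,$ choose a subspace $E(\bV',a',D)$ of $L^2(\T^d)$ with dimension at most $D$ that minimizes, up to $1/n,$ the largest squared distance from a function in $\mG(\bV',a',n^{-a'^2}).$ Compute the clipped least squares estimator for each space from the first half of the sample. Select one of them by least squares on the second half. This procedure involves neither $\bV$ nor $\mu.$ The logarithm of the number of candidates is $O(n^{\nu(d+1)}),$ which is $O(n\phi_n)$ by \eqref{eq.poly_many}. In view of \eqref{eq.oracle}, it is enough to find one candidate with risk $O(\phi_n).$

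Since $\bV$ is $C^\infty,$ rounding its truncated Fourier series gives a candidate $\bV'$ whose sup-norm distance to $\bV$ decays faster than any power of $n.$ By Gronwall's inequality, the same holds for the flows up to time $r.$ Using H\"older continuity, we find for large $n$ that
\begin{align*}
	\mH\subseteq\mG(\bV,a,0)\subseteq\mG(\bV',a,n^{-a^2})\subseteq\mG(\bV,a,2n^{-a^2}).
\end{align*}

Take a cover by $N_n$ light balls $B(x_j,\eps_j)$ for the true system $\bV,$ and a partition of $\T^d$ into Borel sets $Q_j\subseteq B(x_j,\eps_j).$ The functions $\sum_j\mathbf 1_{Q_j}P_j\circ\Phi_{x_j,\eps_j}^{-1}$ with polynomials $P_j$ of degree at most $A$ form a linear space of dimension $D\lesssim N_n\lesssim n\phi_n.$ In particular, $D\leq n$ for large $n.$ As $2n^{-a^2}\leq\eps_j^{a^2},$ Lemma \ref{lem.poly} shows that every function in $\mG(\bV,a,2n^{-a^2})$ has squared $L^2$-distance at most $C\sum_j\eps_j^2|B(x_j,\eps_j)|\lesssim N_n/n$ from this space. By the choice of $E(\bV',a,D),$ the squared distance of $f_0$ from that space is then also $O(N_n/n).$ The density of $\mu$ is bounded, and so this candidate has risk $O(N_n/n)=O(\phi_n).$
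\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.polytime}]
We use the algorithm for specialists from \cite{FSSW}, which has been applied to spatially adaptive regression in \cite{CG}. A specialist is a set $Q\subseteq[0,1)^d$ together with a function $g:Q\rightarrow[-1,1].$

Let $\Gamma$ and $P$ be polynomial maps of degree at most $D$ with coefficients in $n^{-D}\Z\cap[-D,D],$ and let $\theta\in[n^{-D},1]$ be a power of two. Define $Q$ as the set of all $y\in[0,1)^d$ with $|\Gamma(u)-y|\leq\theta$ for some $u\in n^{-D}\Z^d\cap\U.$ Let $g(y)$ be $P(u),$ clipped to $[-1,1],$ for the first such $u$ in a fixed order. Adding the pair $([0,1)^d,0),$ we obtain specialists $(Q_j,g_j),$ $j=1,\ldots,J,$ with $J\leq n^{C(d,D)}.$

Let $\varphi$ be the standard normal density and start with weights $\pi_1(j)=1/J.$ In step $i,$ define
\begin{align*}
	p_i(y|x)=\frac{\sum_{j:x\in Q_j}\pi_i(j)\varphi(y-g_j(x))}{\sum_{j:x\in Q_j}\pi_i(j)}.
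\end{align*}
If $X_i\in Q_j,$ set $\pi_{i+1}(j)=\pi_i(j)\varphi(Y_i-g_j(X_i))/p_i(Y_i|X_i).$ Otherwise, set $\pi_{i+1}(j)=\pi_i(j).$ Let $f_i(x)$ be the mean of $p_i(\cdot|x)$ and $\widehat f_{n,D}=n^{-1}\sum_{i=1}^nf_i.$ This takes $n^{C(d,D)}$ operations.

The update preserves the sum of the weights. Thus $\pi_{n+1}(j)\leq1,$ that is,
\begin{align}
	\sum_{i=1}^n\mathbf 1(X_i\in Q_j)\log\frac{\varphi(Y_i-g_j(X_i))}{p_i(Y_i|X_i)}\leq\log J.
	\label{eq.regret}
\end{align}
Given the past and $X_i=x,$ the logarithm has expectation $\operatorname{KL}_i(x)-(g_j(x)-f_0(x))^2/2,$ where $\operatorname{KL}_i(x)=\operatorname{KL}(N(f_0(x),1)\,\|\,p_i(\cdot|x)).$ By Hoeffding's lemma, the centered moment generating function of $p_i(\cdot|x)$ is at most $e^{\lambda^2}.$ The variational formula for the divergence then gives $\operatorname{KL}_i(x)\geq(f_i(x)-f_0(x))^2/4.$ Taking expectations in \eqref{eq.regret} and using Jensen's inequality, we obtain for every $j,$
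\begin{align}
	E\int_{Q_j}(\widehat f_{n,D}-f_0)^2d\mu\leq2\int_{Q_j}(g_j-f_0)^2d\mu+\frac{4\log J}n.
	\label{eq.local}
\end{align}

Take a cover by $N_n$ light balls and lift it to $\R^d$ as in the proof of Theorem \ref{thm.approx}. For a ball $B(x,\eps)$ of the lifted cover, round the coefficients of the polynomials in Lemma \ref{lem.finite} towards zero to the grid, and choose $\theta\in[2\eps^a,4\eps^a).$ Rounding the coefficients and the point $u$ causes errors $O(n^{-D}).$ These are at most $\eps^a$ for large $n,$ because $D\geq a$ and $\eps\geq n^{-1/2}/2.$ By Lemma \ref{lem.finite}, the resulting specialist satisfies
\begin{align*}
	B(x,\eps)\cap[0,1)^d\subseteq Q\subseteq B(x,A\eps),\qquad|g-f_0|\leq(A+1)\eps\ \text{ on } Q.
\end{align*}
Since the ball is light, the right hand side of \eqref{eq.local} is at most $C_D\log(n)/n.$ Summing over the cover gives $R(\widehat f_{n,D},f_0)\leq C_DN_n\log(n)/n.$ The result follows from Lemma \ref{lem.cover}.
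\end{proof}

\end{document}
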